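# Annealed Highway Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-step returns are meant to carry reward information across long delays in few updates. The highway gate of Wang et al. (2024) makes them safe off-policy without importance sampling (IS). Its guarantee, however, is that of one-step value iteration: $O(H\log(1/\varepsilon))$ iterations, where $H=1/(1-\gamma)$. We show that this bound is tight even when one correction would make the behavioral policy optimal. We then introduce an *annealed highway gate*. It is IS-free and converges to the optimal value function for arbitrary behavioral policies and lookahead depths, in $O(KL\log(KL/\varepsilon))$ iterations. Here $L\le 1+\ln H$, and $K\le H$ is the expected discounted number of behavioral segments that must be spliced together to act optimally. The method does not need to know $K$. For bounded $K$, the dependence on the horizon improves exponentially. Up to logarithmic factors, the bound is optimal among methods that back up along behavioral trajectories. On every MDP, the method also matches, up to such factors, every rule that chooses its lookahead depth by a stopping time. The guarantees extend to sampled trajectories in stochastic environments.

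## 1 Introduction

A one-step backup moves reward information backward by one transition. A multi-step backup moves it much farther, but on off-policy data it also passes on the mistakes of the policy that collected the data. Existing methods handle this conflict in different ways. Watkins' Q($\lambda$) and Retrace cut the return at actions that the target policy would not take (Watkins, 1989; Munos et al., 2016). Recent methods keep longer returns and accept a biased fixed point (Daley, 2026; Ghanem and Ghogho, 2026).

Wang et al. (2024) take the larger of the one-step and the multi-step expected return. Their main theorem states that the resulting Highway Operator is a $\gamma$-contraction whose fixed point is the optimal value function (VF), whatever the behavioral policies and lookahead depths. This leaves two questions. Can a safe multi-step method have a provably better rate when the behavior is useful but not optimal? Can it keep that rate when expectations are replaced by samples?

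We answer both questions affirmatively. The contributions are the following.

1. We give an MDP in which the behavior needs only one correction, yet the Highway Operators need $\Omega(H)$ iterations. Combining them with Watkins' Q($\lambda$) and policy iteration does not help (Section 3).
2. We introduce a sigmoid gate that acts at every step of the trajectory. Its update converges quadratically in a region that depends on neither the horizon nor the number of states (Section 4.1). Lowering its temperature gives our main result, Theorem 3, in which a *splicing number* $K$ replaces the horizon $H$ (Section 4.2).
3. We prove that this rate is optimal up to logarithmic factors, both instance by instance among stopping-time rules and in the worst case among all local methods (Section 4.3).
4. We derive a model-based algorithm whose running time is polylogarithmic in $H$ for bounded $K$, and a model-free algorithm with a finite-sample guarantee (Section 5).

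## 2 Preliminaries

We consider an MDP $(\mathcal S,\mathcal A,\gamma,\mathcal T,\mathcal R)$ with countable $\mathcal S$, finite $\mathcal A$, transition kernel $\mathcal T$, reward kernel $\mathcal R$ and discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$.

Rewards are normalized so that $r_t\ge0$ and $\sum_t\gamma^tr_t\le1$ almost surely, under every policy and from every start. An affine change brings any bounded reward to this form. A game that pays one score in $[0,1]$ at its end needs no rescaling.

All VFs are bounded, $\|\cdot\|$ is the supremum norm, and inequalities between functions hold pointwise. The optimal VFs are $Q^*$ and $V^*=\max_aQ^*$. The Bellman Optimality and Expectation Operators are $\mathcal B$ and $\mathcal B^\pi$.

Fix a finite nonempty set $\widehat\Pi$ of stationary, possibly randomized, behavioral policies, and a maximal lookahead depth $n\in\{1,2,\dots,\infty\}$. Put

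$$m=\min\{n,H\},\qquad L=1+\ln m .$$

The $t$-step return is $G_t(V)=\sum_{i<t}\gamma^ir_i+\gamma^tV(s_t)$, and $G_\infty(V)$ is the full return. An *iteration* is one round of expectations along behavioral trajectories with all tables frozen, such as one application of a Highway Operator.

**Highway Operators.** A Highway Operator $\mathcal G$ aggregates the quantities

$$\max\big\{\mathcal BQ,\ (\mathcal B^\pi)^{j-1}\mathcal BQ\big\}(s,a)\tag{1}$$

over $\pi\in\widehat\Pi$ and a set of depths $j\le n$. The Generalized, Optimality and Softmax versions use a fixed average, a maximum and a softmax average, respectively. The first two are monotone $\gamma$-contractions with fixed point $Q^*$ (Wang et al., 2024, Theorem 3 and Appendix A).

## 3 The Stalling Issue of the Highway Operators

The gate in (1) chooses a depth before seeing the trajectory. If the behavior errs at a random time, every fixed depth above one may include too much of that error. Watkins' rule can stop at a random time, but it relies on the current greedy action, which may be wrong. The following example has both difficulties.

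**MDP Example 1.** Let $H\ge5$, $\alpha=1/H$ and $\ell=\lfloor H/5\rfloor$. There are chain states $S_0,\dots,S_\ell$, a waiting state $S_W$, a prize state $S_P$ and an absorbing state $S_Z$. There are two actions.

- The action *quit* leads to $S_Z$. It pays $1$ at $S_P$, $\frac12+\alpha$ at $S_0$, $\frac12$ at $S_1,\dots,S_\ell$, and $0$ elsewhere.
- The action *go* pays nothing. From $S_i$ with $i\ge1$, it leads to $S_P$ with probability $\alpha$ and otherwise to $S_{i-1}$. From $S_W$, it leads to $S_P$ with probability $\alpha$ and otherwise back to $S_W$. From the remaining states it leads to $S_Z$.

The only behavioral policy always plays *go*. An optimal policy does the same until it reaches $S_P$ or $S_0$, where it quits.

**Theorem 1.** *In MDP Example 1, let $Q_0=\mathcal B0$.*

*1) Every Highway Operator, with any depths, satisfies $\|\mathcal G^kQ_0-Q^*\|\ge\gamma^{2k}/3$ for all $k$.*

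*2) Let each entry of $Q_{k+1}$ be an arbitrary convex combination of the corresponding entries of these targets:*

- *the expected target of Watkins' Q($\lambda$) computed from $Q_k$;*
- *$(\mathcal B^\mu)^{j-1}\mathcal BQ_k$, where $1\le j\le\infty$ and $\mu$ is the behavioral policy or is greedy for one of $Q_0,\dots,Q_k$.*

*Then $\|Q_k-Q^*\|\ge1/(2H)$ for all $k<\lfloor H/5\rfloor$.*

Appendix A contains all proofs.

**Summary.** By part 1, the bound $O(H\log(1/\varepsilon))$ cannot be improved for the Highway Operators. By part 2, $\Omega(H)$ iterations remain necessary for accuracy below $1/(2H)$ if we add Watkins' traces or add greedy policies to $\widehat\Pi$. A better rate requires a different gate.

## 4 Annealed Highway Reinforcement Learning

We first study how to learn a gate while the bootstrap VF is fixed. We then let the gate and the VF change together, and finally compare the result with other methods.

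### 4.1 Learning the Gate at a Fixed Temperature

A *node* is a tuple $x=(\pi,d,s,a)$ with $\pi\in\widehat\Pi$. The remaining depth $d$ ranges over $\{1,\dots,n\}$ if $n$ is finite, and equals $\infty$ otherwise. Let $X$ be the set of nodes. Under $\mathbb E_x$, a trajectory starts at $(s,a)$ and follows $\pi$. It visits the nodes $x_t=(\pi,d-t,s_t,a_t)$ for $t<d$.

A *gate* is a function $\lambda:X\to[0,1]$. The number $\lambda_t=\lambda(x_t)$ is the probability of continuing along the trajectory at step $t$ instead of bootstrapping. We penalize the gate by

$$\psi(p)=\mathrm{kl}(p\,\|\,\bar\lambda),\qquad \bar\lambda=\frac m{m+1},$$

where $\mathrm{kl}$ is the relative entropy between Bernoulli distributions. For a state VF $V$ and a temperature $\beta\ge0$, the *gated return* $Z_0$ is defined by

$$Z_{t-1}=r_{t-1}+\gamma\big[\lambda_tZ_t+(1-\lambda_t)V(s_t)-\beta\psi(\lambda_t)\big],\qquad 1\le t<d.\tag{2}$$

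For finite $d$ the recursion starts from $Z_{d-1}=r_{d-1}+\gamma V(s_d)$. For $d=\infty$ we take its bounded solution. Computing $Z_0$ requires no action probabilities.

Let $u_t=\lambda_1\cdots\lambda_{t-1}$. Put $w_t=u_t(1-\lambda_t)$ for $t<d$ and $w_d=u_d$, where $u_\infty=\lim_tu_t$. The weights $w_t$ sum to one, and unrolling (2) gives

$$Z_0=\sum_{1\le t\le d}w_tG_t(V)-\beta C,\qquad C=\sum_{1\le t<d}\gamma^tu_t\psi(\lambda_t).\tag{3}$$

Define the value of a gate and the value of the best gate by

$$W^\lambda_{\beta,V}(x)=\mathbb E_x[Z_0],\qquad W_{\beta,V}(x)=\sup_\lambda W^\lambda_{\beta,V}(x).$$

The first is a plain expectation and costs one iteration. The second is the value of an optimal stopping problem, for which backward induction uses $n$ successive rounds of expectations.

Given an estimate $W$ of $W_{\beta,V}$, the *annealed highway gate* at $x=(\pi,d,s,a)$ is

$$\lambda(x)=\sigma\!\left(\frac{W(x)-V(s)}{\beta}+\ln m\right),\qquad\sigma(y)=\frac1{1+e^{-y}}.\tag{4}$$

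**Theorem 2.** *Let $\beta>0$, suppose that $\|W-W_{\beta,V}\|\le\delta\beta$, and let $\lambda$ be the gate (4). Then*

$$0\le W_{\beta,V}-W^\lambda_{\beta,V}\le(e^\delta-1-\delta)\,\beta .$$

**Why the horizon disappears.** An inaccurate gate loses something at every step, so one might expect a factor $H$ in this bound. For the sigmoid gate, the loss at a step is bounded by a multiple of the probability of stopping there. These probabilities sum to at most one along a trajectory.

The penalty behaves similarly, and $0\le C\le L$ on every trajectory. Hence $W_{\beta,V}$ is $L$-Lipschitz in $\beta$. We can therefore lower the temperature by a factor $1-\Theta(1/L)$ per iteration and remain in the region where Theorem 2 reduces the error.

### 4.2 Safe and Accelerated Learning by Annealing

The bootstrap VF must also improve. We let it rise by at most a fraction of the temperature in each iteration, so that the gate can follow it. The temperature falls whenever the VF has nearly settled.

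> **Algorithm 1: Annealed Highway Iteration**
>
> **Input:** $\widehat\Pi$, $n$, and a VF with $0\le V_0\le V^*$, for example $V_0=0$.
>
> **Initialize:** $\beta_0=1$ and $W_0\equiv\frac12$.
>
> **For** $k=0,1,2,\dots$
>
> 1. Form the gate $\lambda_k$ from $(W_k,V_k,\beta_k)$ by (4).
> 2. Compute any $W_{k+1}$ with $\|W_{k+1}-W^{\lambda_k}_{\beta_k,V_k}\|\le\beta_k/10$.
> 3. Set $Q_{k+1}(s,a)=\max_{\pi\in\widehat\Pi}W_{k+1}(\pi,n,s,a)-\beta_k/10$ and $\Delta_k=\max_aQ_{k+1}-V_k$.
> 4. Set $V_{k+1}=V_k+\min\{\max\{\Delta_k,0\},\ \beta_k/10\}$.
> 5. If $\Delta_k\le4L\beta_k$ at every state, set $\beta_{k+1}=(1-\frac1{10L})\beta_k$. Otherwise set $\beta_{k+1}=\beta_k$.

The speed of this iteration depends on how often the behavioral policies must be interrupted.

**Definition 1 (Splicing number).** A *splicing* consists of a gate $\lambda$ and a starting node $x(s)=(\pi_s,n,s,a_s)$ for every state $s$. From $s$, it plays $a_s$ and then follows $\pi_s$, accepting the action proposed at step $t$ with probability $\lambda_t$. The segment ends at the time $\tau$ of the first rejection, or at $\tau=n$ if there is none. The next segment starts from $x(s_\tau)$.

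Let $v(s)$ be the expected return of this procedure. Let $J(s)=\mathbb E\sum_i\gamma^{t_i}$, where $0=t_0<t_1<\cdots$ are the times at which segments start. For $\varepsilon\ge0$, the *splicing number* is

$$K_\varepsilon=\inf\big\{\|J\|:\ \text{the splicing satisfies } v\ge V^*-\varepsilon\big\}.$$

**Remark 1.** *We always have $1\le K_\varepsilon\le K_0\le H$. If some behavioral policy plays a non-optimal action with probability at most $\kappa$ in every state, then $K_0\le1+\kappa H+H/n$. In MDP Example 1, $K_0\le2+H/n$.*

For $K\ge1$ and $\varepsilon\in(0,1]$, write

$$N(K,\varepsilon)=300\,KL\,\big\lceil\log_2(8KL/\varepsilon)\big\rceil .$$

**Theorem 3 (Main theorem).** *For every MDP, every $\widehat\Pi$ and every depth $n$, Algorithm 1 has the following properties.*

*1) For all $k\ge1$,*

$$0\le Q^*-Q_k\le32\,K_0L\cdot2^{-k/(300K_0L)}.$$

*In particular, $Q_k$ converges to $Q^*$ and never exceeds it.*

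*2) For every $\varepsilon\in(0,1]$ and all $k\ge N(K_\varepsilon,\varepsilon)$, we have $\|Q_k-Q^*\|\le2\varepsilon$.*

The algorithm is given neither $K_\varepsilon$ nor $\varepsilon$. In MDP Example 1 with $n\ge H$, its error falls below $1/(2H)$ after $O(\log^2H)$ iterations. Every method in Theorem 1 needs $\Omega(H)$ iterations for this.

When $K_0$ is close to $H$, the original bound is smaller. Both guarantees can be kept at the cost of one more table.

**Remark 2.** *Let $\mathcal G$ be the Highway Generalized or Optimality Operator, and set $\widetilde Q_{k+1}=\max\{\mathcal G\widetilde Q_k,Q_{k+1}\}$. Then $\|\widetilde Q_k-Q^*\|\le\gamma^k\|\widetilde Q_0-Q^*\|$ for every $\widetilde Q_0$. If $\widetilde Q_0\le Q^*$, then also $\max\{\mathcal G^k\widetilde Q_0,Q_k\}\le\widetilde Q_k\le Q^*$ for $k\ge1$.*

### 4.3 Comparison of Convergence Speed with Other Multi-step Methods

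Call a sequence of VFs $Q'_0,Q'_1,\dots$ *causal* if, with $V'_j=\max_aQ'_j$,

$$Q'_{j+1}(s,a)\le\max\Big\{Q'_j(s,a),\ \sup_{\pi\in\widehat\Pi,\ \tau}\mathbb E_{(\pi,n,s,a)}\big[G_\tau(V'_j)\big]\Big\}.$$

Here $\tau$ ranges over stopping times with $1\le\tau\le n$. The decision to stop at step $t$ may use the history up to $(s_t,a_t)$ and independent randomness.

With policies in $\widehat\Pi$ and depths at most $n$, this class contains the iterates of all three Highway Operators. It also contains the expected updates of $n$-step Q-learning, of Watkins', Peng's and Gated Q($\lambda$), and of Retrace and Tree Backup with a deterministic greedy target. It even allows stopping times chosen with full knowledge of the MDP.

**Theorem 4.** *Suppose that a causal sequence with $V'_0\le V_0$ satisfies $\|Q'_j-Q^*\|\le\varepsilon$ for some $j\ge1$ and $\varepsilon\in(0,1]$. Then Algorithm 1 satisfies $\|Q_k-Q^*\|\le2\varepsilon$ for all $k\ge N(j,\varepsilon)$.*

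Our lower bound covers a wider class, which includes IS targets and nonlinear statistics of returns such as expectiles. A *local method* is a deterministic procedure of the following form.

- It stores an arbitrary record at each state. The initial records do not depend on the rewards.
- In an iteration, the new record at $s$ is a function of the old record and of the laws of the behavioral trajectories from the pairs $(s,a)$. Every state on these trajectories is labeled by its current record.
- After each iteration, one bit may be computed from all records and appended to each of them.
- The estimate of $Q^*(s,\cdot)$ is a function of the record at $s$.

Algorithm 1, with $V_0=0$ and exact expectations, is local.

**Theorem 5.** *Let $n=\infty$, $3\le K\le H$ and $k\ge1$. For every local method there is a finite deterministic MDP, with one behavioral policy and $K_0\le K$, on which the error after $k$ iterations is at least $\frac12e^{-6k/K}$.*

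| Method | Limit | Iterations for accuracy $\varepsilon$ |
|---|---|---|
| $n$-step, Gated Q($\lambda$), expectile $n$-step | biased in general | may never reach it |
| Watkins' Q($\lambda$), pessimistic start | $Q^*$ | can be $\Omega(H)$ with $K_0\le2$, $\varepsilon<1/(2H)$ |
| Highway Operators | $Q^*$ | $O(H\log(1/\varepsilon))$, tight with $K_0\le2$ |
| **Algorithm 1** | $Q^*$ | $O(K_0L\log(2K_0L/\varepsilon))$ |
| Any local method | | $\Omega(K\log(1/\varepsilon))$ in the worst case over $K_0\le K$ |

*Table 1: Guarantees for multi-step off-policy methods.*

## 5 Algorithms

Only step 2 of Algorithm 1 uses the environment. We implement it first with a model and then with samples. In this section $\mathcal S$ is finite.

### 5.1 Annealed Highway Value Iteration

Take $n=\infty$. There is then one table per behavioral policy, and step 2 is one sparse linear system per policy. We solve these systems with the algorithm of Ahmadinejad et al. (2019).

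**Theorem 6.** *Let $E$ be the number of nonzero transition probabilities, and let $\varepsilon\in(0,1]$. Annealed Highway Value Iteration reaches accuracy $2\varepsilon$ after an expected $K_\varepsilon\,|\widehat\Pi|\,E^{1+o(1)}\,\mathrm{polylog}(H/\varepsilon)$ arithmetic operations.*

The standard bound for value iteration is $O(HE\log(1/\varepsilon))$. So for small $K_\varepsilon|\widehat\Pi|$ and large $H$, the saving in iterations also improves the bound on total work.

### 5.2 Annealed Highway Q-Learning

Take $n$ finite and $\delta\in(0,1)$. In iteration $k$, for each $(\pi,s,a)$, draw

$$B_k=\left\lceil50\Big(L+\frac2{\beta_k}\Big)^2\ln\frac{2|X|(k+1)(k+2)}\delta\right\rceil$$

fresh independent rollouts of length $n$. Let $W_{k+1}(\pi,d,s,a)$ be the average of the gated return (2) over their prefixes of length $d$.

Each rollout gives an unbiased sample of the expectation required in step 2. In contrast, applying the maximum in (1) to single rollouts generally biases the target upward.

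**Theorem 7.** *With probability at least $1-\delta$, Annealed Highway Q-Learning satisfies all conclusions of Theorems 3 and 4. On this event, for every $\varepsilon\in(0,1]$, the number of rollouts per triple $(\pi,s,a)$ used to reach accuracy $2\varepsilon$ is*

$$O\!\left(\frac{K_\varepsilon^3L^3}{\varepsilon^2}\,\ln^2\frac{8|X|K_\varepsilon L}{\varepsilon\delta}\right).$$

## 6 Related Work

The closest work is Wang et al. (2024), whose setting we keep. Its precursor (Wang et al., 2021) states the rate $\gamma^{d+1}$ from below when, from every state, some behavioral policy acts optimally for $d$ steps. Theorem 3 also covers behavior that errs at random times, as in MDP Example 1.

Retrace and Tree Backup obtain safety by shortening traces (Munos et al., 2016; Precup et al., 2000), and Rowland et al. (2020) study the trade-off between contraction, bias and variance. Daley (2026) derives the contraction rate and the generally biased fixed point of Q($\lambda$) with state-action-dependent $\lambda$. Our return (2) at $\beta=0$ is that variable-$\lambda$ return; see also Sutton and Barto (2018, Section 12.8). Abraham et al. (2026) penalize violations of $n$-step inequalities. Ghanem and Ghogho (2026) obtain a $\gamma^n$-contraction from expectiles and bound its bias under stochastic dynamics. Our iteration has no asymptotic bias in stochastic MDPs.

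The use of optimal stopping to make multi-step backups safe is due to Bertsekas and Yu (2012), and is related to interrupting options (Sutton et al., 1999). For $n=\infty$, our $W_{0,V}$ is the value of their stopping problem. Our contribution is to track its solution with plain trajectory expectations at logarithmic overhead.

Regularized policy iteration is known to be a Newton method with local quadratic convergence (Cen et al., 2022; Li et al., 2023). The convergence regions in those results depend on the discount factor. Theorem 2 removes this dependence for stopping decisions. Other ingredients also have precedents:

- Lowering a smoothing parameter between Newton steps is classical path following.
- Smirnova and Dohmatob (2019) analyze temperature decay in dynamic programming.
- Cohen et al. (2017) use Newton steps in supremum-norm boxes for exponential objectives.
- Dianetti et al. (2024) study entropy-regularized stopping.
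- A sigmoid gate with bias $\ln m$ resembles the gate initialization of Tallec and Ollivier (2018).

For optimal stopping alone, Goldberg and Chen (2018) reach accuracy $\varepsilon$ with $O(1/\varepsilon)$ levels of nested, history-dependent conditional expectations, for any horizon. For reversible chains, stopping becomes a quadratic program with a symmetric M-matrix (see Chen et al., 2021; Vladu, 2025). Recent related work treats symmetric M-matrix scaling (Liu et al., 2026) and linear complementarity problems (Ma et al., 2026). We claim no priority for the symmetric stopping subproblem. Our results concern full control problems and assume no reversibility.

## 7 Conclusions

Up to logarithmic factors, the number of iterations needed for safe multi-step off-policy learning is set by how often the behavior must be interrupted. The original highway gate can need a number of iterations linear in the horizon even when one interruption suffices. The annealed gate attains the optimal dependence up to logarithms, without IS and also from samples. Whether the factor $L$ is necessary remains open.

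## Appendix A. Theoretical Analysis

### A.1 Proof of the Theorem in Section 3

We first find the optimal values in MDP Example 1. Since $\gamma=1-\alpha$, we have $\gamma\alpha+\gamma^2/2=(1-\alpha^2)/2$. Hence $e_i=V^*(S_i)-\frac12$ satisfies

$$e_0=\alpha,\qquad e_i=\max\{0,\ \gamma^2e_{i-1}-\alpha^2/2\}.$$

It follows that $e_i\le\alpha$ and $e_i\ge e_{i-1}-\frac52\alpha^2$. Thus $e_i\ge\alpha/2$ for $i\le\ell$. So *go* is optimal at $S_1,\dots,S_\ell$, and $Q^*(S_\ell,\mathit{go})\ge\frac12+\frac\alpha2$.

**Proof of Theorem 1.** All targets in the theorem preserve the inequality $Q\le Q^*$. They also preserve the values of the pairs that lead directly to $S_Z$, and these values are correct in $Q_0$.

1) Let $q_k=(\mathcal G^kQ_0)(S_W,\mathit{go})$, so that $q_0=0$. If $q_k\ge0$, the one-step target at this pair is $\gamma\alpha+\gamma^2q_k\ge0$. The pair $(S_P,\mathit{go})$ has value zero, so each further application of $\mathcal B^\pi$ multiplies this target by $\gamma^2$. The gate therefore always returns the one-step target, and $q_{k+1}=\gamma\alpha+\gamma^2q_k$. The fixed point of this recursion is $Q^*(S_W,\mathit{go})=\gamma/(1+\gamma)\ge\frac13$. The error after $k$ steps is $\gamma^{2k}$ times this value.

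2) We prove by strong induction that $Q_k(S_i,\mathit{go})<\frac12$ whenever $i>k$. This holds for $k=0$. Let $i>k+1$. By the induction hypothesis, *quit* is the only greedy action at $S_{i-1}$ for each of $Q_0,\dots,Q_k$.

The one-step target, the targets of greedy policies and Watkins' target all use the continuation value $\frac12$ at $S_{i-1}$, and at most $1$ at $S_P$. They are therefore at most $(1-\alpha^2)/2$.

A behavioral target of depth $j\ge2$ uses the continuation value $0$ at $S_P$, and at most $\frac12+\alpha$ at $S_{i-1}$. It is at most

$$\gamma^2(\tfrac12+\alpha)=\tfrac12(1-3\alpha^2+2\alpha^3)<\tfrac12 .$$

This completes the induction. For $k<\ell$, the error at $(S_\ell,\mathit{go})$ is thus at least $\alpha/2$. ∎

### A.2 Proofs for Section 4.1

Define

$$(\mathcal IV)(s,a)=\max_{\pi\in\widehat\Pi}W_{0,V}(\pi,n,s,a),\qquad(\mathcal UV)(s)=\max_a(\mathcal IV)(s,a).$$

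Let $f_\beta(p;y,z)=py+(1-p)z-\beta\psi(p)$. By (2) and the Markov property, $W^\lambda_{\beta,V}$ is the fixed point of the monotone $\gamma$-contraction

$$(F^\lambda W)(x)=\begin{cases}\mathbb E_x[r_0+\gamma V(s_1)],&d=1,\\ \mathbb E_x\big[r_0+\gamma f_\beta(\lambda_1;W(x_1),V(s_1))\big],&d>1.\end{cases}\tag{5}$$

Let $F$ be the same map with $f_\beta$ maximized over $p\in[0,1]$. It is also a monotone $\gamma$-contraction, and it dominates every $F^\lambda$. At its fixed point it agrees with $F^{\lambda^*}$, where $\lambda^*$ is a maximizing gate. Hence the fixed point of $F$ is $W_{\beta,V}$.

For $\beta>0$, put $M=\bar\lambda e^{y/\beta}+(1-\bar\lambda)e^{z/\beta}$ and

$$p^*=\bar\lambda e^{y/\beta}/M=\sigma\big((y-z)/\beta+\ln m\big).$$

Expanding the relative entropy gives $f_\beta(p;y,z)=\beta\ln M-\beta\,\mathrm{kl}(p\|p^*)$. So $p^*$ is the maximizer, and

$$f_\beta(p^*;y,z)-f_\beta(p;y,z)=\beta\,\mathrm{kl}(p\|p^*).\tag{6}$$

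**Lemma A.1.**

*(a) For every gate and trajectory, $0\le C\le L$.*

*(b) We have $W_{0,V}-L\beta\le W_{\beta,V}\le W_{0,V}$ and*
$$\|W_{\beta,V}-W_{\beta',V'}\|\le\|V-V'\|+L|\beta-\beta'|.$$
*If $V\le V'+c$ for a constant $c\ge0$, then $W_{0,V}\le W_{0,V'}+c$, and likewise for $\mathcal I$ and $\mathcal U$.*

*(c) We have $\mathcal IV^*=Q^*$. If $0\le V\le V^*$, then $0\le W_{\beta,V}\le1$.*

*(d) For every stopping time $1\le\tau\le d$, we have $\mathbb E_x[G_\tau(V)]\le W_{0,V}(x)$.*

**Proof.** (a) Dropping the nonpositive terms $p\ln p$ and $(1-p)\ln(1-p)$ gives

$$0\le\psi(p)\le\ln(1+1/m)+(1-p)\ln m\le1/m+(1-p)\ln m.$$

Insert this in (3), and use $\sum_{1\le t<d}\gamma^t\le m$ and $\sum_{1\le t<d}u_t(1-\lambda_t)\le1$.

(b) For each fixed gate, the inequalities follow from (3) and (a). They are preserved by suprema.

(c) For $\beta=0$ and $V=V^*$, the function $(\pi,d,s,a)\mapsto Q^*(s,a)$ is a fixed point of $F$, because $\max\{Q^*(s,a),V^*(s)\}=V^*(s)$. This gives $\mathcal IV^*=Q^*$ and, with (b), the upper bound. The constant gate $\bar\lambda$ has $C=0$, which gives the lower bound.

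(d) For $1\le t<d$, set

$$Y_t=\sum_{i<t}\gamma^ir_i+\gamma^t\max\{W_{0,V}(x_t),V(s_t)\},$$

and set $Y_d=G_d(V)$. Since $W_{0,V}$ is the fixed point of $F$, this is a bounded supermartingale with $\mathbb E_xY_1=W_{0,V}(x)$. If $d=\infty$, it converges to $Y_\infty$. As $Y_t\ge G_t(V)$, the claim follows by optional stopping. ∎

**Proof of Theorem 2.** The maximizing gate $\lambda^*$ is (4) with $W_{\beta,V}$ in place of $W$. At a node, write $q=1-\lambda$, $q^*=1-\lambda^*$ and $z=(W-W_{\beta,V})/\beta$. Then $|z|\le\delta$ and $q^*=qe^z/(1-q+qe^z)$. With $c=e^\delta-1-\delta$, we obtain

$$\mathrm{kl}(\lambda\|\lambda^*)=\ln(1-q+qe^z)-qz\le q(e^z-1-z)\le(1-\lambda)c.$$

The difference $D=W_{\beta,V}-W^\lambda_{\beta,V}$ is bounded and nonnegative. It vanishes at nodes of depth one. At the other nodes, (5) and (6) give

$$\begin{aligned}D(x)&=\gamma\,\mathbb E_x\big[\lambda_1D(x_1)+\beta\,\mathrm{kl}(\lambda_1\|\lambda^*_1)\big]\\&\le\gamma\,\mathbb E_x\big[\lambda_1\|D\|+(1-\lambda_1)c\beta\big]\le\gamma\max\{\|D\|,c\beta\}.\end{aligned}$$

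Since $\gamma<1$, this forces $\|D\|\le c\beta$. ∎

### A.3 Proofs for Sections 4.2 and 4.3

Call a pair $(K,\varepsilon)$, with $K\ge1$ and $\varepsilon\in(0,1]$, *admissible* if for every bounded $V\ge V_0$ and every constant $\rho\ge0$,

$$\mathcal UV\le V+\rho\quad\Longrightarrow\quad V^*\le V+\varepsilon+K\rho.$$

Theorems 3 and 4 both follow from the next lemma.

**Lemma A.2.** *Algorithm 1 satisfies $-0.35\le Q_k\le Q^*$ for $k\ge1$. If $(K,\varepsilon)$ is admissible, there is a first index $k^\circ$ with $\beta_{k^\circ}\le\varepsilon/(8KL)$. It satisfies $k^\circ+1\le N(K,\varepsilon)$, and $\|Q_k-Q^*\|\le2\varepsilon$ for all $k>k^\circ$.*

**Proof.** Throughout, we use $L\ge1$ and $0.9\beta_k\le\beta_{k+1}\le\beta_k\le1$.

*Step 1: the gate follows the VF.* We show by induction that

$$V_0\le V_k\le V^*,\qquad\|W_k-W_{\beta_k,V_k}\|\le\beta_k/2.\tag{7}$$

For $k=0$ this follows from Lemma A.1(c). Assume (7) at $k$. Since $e^{1/2}-\frac32<0.15$, Theorem 2 and the tolerance in step 2 of the algorithm give

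$$-0.25\beta_k\le W_{k+1}-W_{\beta_k,V_k}\le0.1\beta_k.$$

By Lemma A.1(b,c), it follows that $Q_{k+1}\ge-0.35$ and

$$\mathcal IV_k-(L+0.35)\beta_k\le Q_{k+1}\le\mathcal IV_k\le Q^*.\tag{8}$$

Hence $V_k\le V_{k+1}\le\max\{V_k,\max_aQ_{k+1}\}\le V^*$. Both $\|V_{k+1}-V_k\|$ and $L(\beta_k-\beta_{k+1})$ are at most $0.1\beta_k$. Lemma A.1(b) therefore gives

$$\|W_{k+1}-W_{\beta_{k+1},V_{k+1}}\|\le(0.25+0.1+0.1)\beta_k\le\beta_{k+1}/2.$$

This proves (7) and (8) for all $k$.

*Step 2: the temperature bounds the residual.* Let $\rho_k=\mathcal UV_k-V_k$. By (8),

$$\Delta_k\le\rho_k\le\Delta_k+(L+0.35)\beta_k.\tag{9}$$

Lemma A.1(b) also gives $\mathcal UV_{k+1}\le\mathcal UV_k+0.1\beta_k$. Call a state $s$ *saturated at $k$* if $\Delta_k(s)\ge0.1\beta_k$.

If $s$ is saturated, its value rises by exactly $0.1\beta_k$, so $\rho_{k+1}(s)\le\rho_k(s)$. If it is not saturated, then (9) gives

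$$\rho_{k+1}(s)\le\rho_k(s)+0.1\beta_k\le(L+0.55)\beta_k\le2L\beta_k.\tag{10}$$

In both cases,

$$\rho_{k+1}(s)\le\max\{\rho_k(s),\,2L\beta_k\}.\tag{11}$$

We claim that $\rho_k\le6L\beta_k$ for all $k$. Initially $\rho_0\le1$. If iteration $k$ keeps the temperature, (11) preserves the claim. If it lowers the temperature, then $\Delta_k\le4L\beta_k$, so (9) gives $\rho_k\le5.35L\beta_k$. By (11), $\rho_{k+1}\le5.35L\beta_k\le6L\beta_{k+1}$.

*Step 3: the temperature bounds the error.* Let $(K,\varepsilon)$ be admissible. Step 2 gives

$$V^*-V_k\le\varepsilon+6KL\beta_k.\tag{12}$$

By (8) and Lemma A.1(b,c), we get $Q^*-Q_{k+1}\le\varepsilon+8KL\beta_k$. This is at most $2\varepsilon$ once $\beta_k\le\varepsilon/(8KL)$.

*Step 4: the temperature falls quickly.* Suppose that $\beta_i>\varepsilon/(8KL)$. By (12), $V^*-V_i\le14KL\beta_i$. Consider any $k\ge i+280KL$ with $\beta_k>\beta_i/2$.

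A state saturated at all of $i,\dots,k-1$ would have gained more than

$$280KL\cdot\beta_i/20=14KL\beta_i,$$

which contradicts $V_k\le V^*$. So every state is unsaturated at some iteration in that range. Apply (10) at that iteration and (11) afterwards. This shows, at every state, that

$$\Delta_k\le\rho_k\le2L\beta_i<4L\beta_k.$$

Thus every such iteration $k$ lowers the temperature.

Since $(1-\frac1{10L})^{7L}\le e^{-0.7}<\frac12$, the temperature is at most $\beta_i/2$ within $\lceil280KL\rceil+\lceil7L\rceil\le289KL$ iterations after $i$. Starting from $\beta_0=1$, at most $\lceil\log_2(8KL/\varepsilon)\rceil$ such halvings are needed. Hence $k^\circ+1\le N(K,\varepsilon)$. ∎

**Proof of Theorem 3.** We begin with part 2. Take a splicing with $v\ge V^*-\varepsilon$, and define

$$b(s)=\mathbb E_{x(s)}\sum_{t<\tau}\gamma^tr_t,\qquad(Pf)(s)=\mathbb E_{x(s)}\big[\gamma^\tau f(s_\tau)\big],$$

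where the last integrand is zero if $\tau=\infty$. The operator $P$ is linear and positive, with norm at most $\gamma$. Decomposing the trajectory into segments gives $v=\sum_{i\ge0}P^ib$ and $J=\sum_{i\ge0}P^i1$.

Given the behavioral trajectory, $\tau$ has the law $(w_t)$. By (3),

$$(b+PV)(s)=W^\lambda_{0,V}(x(s))\le(\mathcal UV)(s).$$

If $\mathcal UV\le V+\rho$, it follows that $(I-P)(v-V)=b+PV-V\le\rho$. Applying $\sum_iP^i$ gives $v-V\le\rho J$, and so $V^*\le V+\varepsilon+\rho\|J\|$. Taking the infimum over splicings shows that $(K_\varepsilon,\varepsilon)$ is admissible. Lemma A.2 proves part 2.

For part 1, let $j=\lfloor k/(300K_0L)\rfloor$ and $\varepsilon=8K_0L\,2^{-j}$. If $\varepsilon\le1$, then $k\ge N(K_0,\varepsilon)\ge N(K_\varepsilon,\varepsilon)$, so the error is at most $2\varepsilon$. If $\varepsilon>1$, the error is at most $1.35<2\varepsilon$ by Lemma A.2. Finally, $2\varepsilon\le32K_0L\,2^{-k/(300K_0L)}$. ∎

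**Proof of Remark 1.** Every splicing has $1\le J\le H$. Consider a splicing that starts each segment with an optimal action and accepts exactly the optimal actions. It plays only optimal actions, so $v=V^*$. This proves the first claim.

The $i$-th restart forced by the depth limit occurs no earlier than time $in$. These restarts therefore contribute at most $\sum_{i\ge1}\gamma^{in}\le H/n$ to $J$.

If all segments follow the policy in the second claim, a rejection occurs at any given time with probability at most $\kappa$. Rejections then contribute at most $\kappa H$. In MDP Example 1 there is at most one rejection. In both cases, the initial segment contributes $1$. ∎

**Proof of Remark 2.** Since $Q_{k+1}\le Q^*$, we have $|\widetilde Q_{k+1}-Q^*|\le|\mathcal G\widetilde Q_k-Q^*|$ pointwise. The first claim follows because $\mathcal G$ is a $\gamma$-contraction with fixed point $Q^*$. The second follows by induction from the monotonicity of $\mathcal G$. ∎

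**Proof of Theorem 4.** By Lemma A.1(d), a causal sequence satisfies $V'_{i+1}\le\max\{V'_i,\mathcal UV'_i\}$. Let $V\ge V_0$ and $\mathcal UV\le V+\rho$ with $\rho\ge0$. Then $V'_0\le V$. If $V'_i\le V+i\rho$, Lemma A.1(b) gives

$$V'_{i+1}\le\max\{V+i\rho,\ \mathcal UV+i\rho\}\le V+(i+1)\rho.$$

Hence $V^*\le V'_j+\varepsilon\le V+\varepsilon+j\rho$. So $(j,\varepsilon)$ is admissible, and Lemma A.2 applies. ∎

**Proof of Theorem 5.** Let $g=\lceil H/(K-2)\rceil$. Since $3\le K\le H$, we have $g\le4H/K$.

Take $k+1$ disjoint chains, each with states $0,\dots,kg$, and one absorbing state. The action *go* moves from $i$ to $i+1$, and *quit* leads to the absorbing state. At the last state of chain $c$, *go* pays $b_c\in\{0,1\}$ and leads to the absorbing state. All other rewards are zero. The behavioral policy quits at multiples of $g$ and plays *go* elsewhere.

Always playing *go* is optimal. Starting every segment with *go* and rejecting *quit* shows that

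$$K_0\le1+\sum_{i\ge0}\gamma^{ig}\le2+H/g\le K.$$

There are $2^{k+1}$ reward vectors, so two of them produce the same $k$ broadcast bits. Fix a chain on which these two vectors differ. The record at the absorbing state is the same in both runs.

We claim that after $j\le k$ iterations, the records of the two runs agree at all states $i<(k-j+1)g$ of this chain. This holds for $j=0$. A behavioral trajectory from a state $i<(k-j)g$ visits only the absorbing state and chain states up to $(k-j)g$. It never plays *go* at $kg$. Its labeled law is therefore the same in both runs, which proves the induction step.

After $k$ iterations, the two runs give the same estimate of $Q^*(0,\mathit{go})$. The true values differ by $\gamma^{kg}$. Since $\ln(1/\gamma)\le1/(H-1)\le3/(2H)$, we have $\gamma^{kg}\ge e^{-6k/K}$. In one of the runs, the error is at least half of this. ∎

### A.4 Proofs for Section 5

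**Proof of Theorem 6.** We use Theorem 2 of Ahmadinejad et al. (2019), in the following form. Let $A$ be a nonnegative matrix with spectral radius below one, whose dimension and number of nonzero entries are at most $E$. Let $\chi$ bound the induced $1$-norm and $\infty$-norm of $(I-A)^{-1}$. In time $E^{1+o(1)}\mathrm{polylog}(\chi/\eta)$, their algorithm constructs with high probability, and applies, a randomized solver whose output $u$ satisfies $\mathbb E\|b-(I-A)u\|_2\le\eta\|b\|_2$.

Fix an iteration and a policy $\pi$, and let $\bar r$ be the mean reward. By (5), $W^\lambda_{\beta,V}=\bar r+\gamma\mathcal Tu$, where $(I-A)u=b$ and

$$A(s,s')=\gamma\sum_a\pi(a|s)\lambda(s,a)\mathcal T(s'|s,a),$$

$$b(s)=\sum_a\pi(a|s)\big[\lambda(s,a)\bar r(s,a)+(1-\lambda(s,a))V(s)-\beta\psi(\lambda(s,a))\big].$$

The row sums of $A$ are at most $\gamma$, so we may take $\chi=|\mathcal S|H$. Also $\|b\|\le1+L$.

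A residual of supremum norm at most $\beta/(10H)$ meets the tolerance in step 2. This condition can be checked in $O(E)$ operations. Take $\eta=\beta/(20H(1+L)|\mathcal S|)$. By Markov's inequality, an expected constant number of calls to the solver then suffices.

Apply Lemma A.2 with $K=K_\varepsilon$. Only the iterations $k\le k^\circ$ are needed. There are at most $N(K_\varepsilon,\varepsilon)$ of them, and each has $\beta_k\ge0.9\,\varepsilon/(8K_\varepsilon L)$. Since $K_\varepsilon\le H$, the bound follows. ∎

**Proof of Theorem 7.** Condition on the history before iteration $k$, and suppose that all earlier iterations met their tolerances. Then $0\le V_k\le1$ by (7). By (3) and Lemma A.1(a), every sampled return lies in $[-L\beta_k,2]$.

At a fixed node $x$, the $B_k$ samples are independent with mean $W^{\lambda_k}_{\beta_k,V_k}(x)$. By Hoeffding's inequality, their average misses the tolerance with probability at most

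$$2\exp\!\left(-\frac{B_k}{50(L+2/\beta_k)^2}\right)\le\frac\delta{|X|(k+1)(k+2)}.$$

Summing over nodes and over $k\ge0$ shows that a first failure occurs with probability at most $\delta$. If no failure occurs, the run is an execution of Algorithm 1, so Theorems 3 and 4 apply.

As in the preceding proof, accuracy $2\varepsilon$ is reached within $N(K_\varepsilon,\varepsilon)$ iterations, each with $\beta_k\ge0.9\,\varepsilon/(8K_\varepsilon L)$. Summing $B_k$ over them gives the stated bound. ∎

## Appendix B. Limitations

The upper and lower bounds differ by logarithmic factors, and there is no gain when the splicing number is comparable to $H$. The accelerated rate uses a pessimistic start, which $V_0=0$ always provides. The constants are not optimized, and we report no experiments.

Our optimality claims concern iterations, and we do not claim that the sample bound in Theorem 7 is optimal. That theorem is tabular. It requires fresh rollouts from every state-action pair, labeled by the policy that produced them. The analysis tolerates approximation errors in the supremum norm, but it does not show that neural network training meets this tolerance.
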